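# Experimental design for algebraic reconstruction of signed wiring diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal signed wiring diagrams that fit data from a monotone discrete dynamical system correspond to the irreducible components of an ideal. We characterize the finite sets of inputs for which this ideal has a single component, whatever the underlying monotone function is, and we give a polynomial-time test for this property. This solves the signed data selection problem for continuous and multistate data; only the Boolean case was known. We also show that extending polynomially many random inputs in $n$ variables to a set that guarantees one component, or any fixed number of components, takes $n^{\Theta(\log n)}$ experiments. Finally, we find sharp thresholds for reconstruction from random data alone.

## 1. Introduction

Gene regulatory networks and stage-structured populations are often modeled by iterating a map $f=(f_1,\dots,f_n)$. When each $f_j$ is increasing or decreasing in each variable, the map has a signed wiring diagram, which records the activators and inhibitors of every node. Algebraic reverse engineering looks for this diagram using finitely many values of $f$. The data are encoded in an ideal whose minimal primes give the minimal diagrams that fit them. This was done for unsigned diagrams over finite state spaces in [7], for signed diagrams in [13], and for continuous state spaces by Harrington, Stillman and Veliz-Cuba [5].

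The ideal usually has many minimal primes. It is proved in [5] that random sampling eventually leaves only the true one, with no estimate of how long this takes. That paper closes by asking which data sets give one, or few, irreducible components. Outputs are unknown when experiments are planned, so one wants a condition on the inputs alone. For unsigned diagrams such conditions were found in [4, 14]. Veliz-Cuba, Newsome-Slade and Dimitrova [14] also settled the signed case for Boolean data, gave sufficient conditions in general, and left the signed non-Boolean case open.

Our problem is therefore the following. For which finite sets $P\subset[0,1]^n$ does every monotone function, observed on $P$, have exactly one minimal signed wiring diagram?

Our main result, Theorem 3.5, answers this question by a path condition and by an explicit list of forbidden configurations. These configurations can involve arbitrarily many coordinates. Nevertheless, they can be detected in polynomial time (Theorem 3.8), although deciding uniqueness for one *given* output is coNP-hard.

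We then ask what uniqueness costs. Extending polynomially many random inputs to a set that guarantees at most $r$ components takes $n^{\Theta(\log n)}$ experiments, for every fixed $r$ (Theorem 4.6). Random sampling alone isolates the true diagram after $(c+o(1))\sqrt{n2^n}$ observations, with an explicit constant $c$ (Theorem 5.1). For a function of $k$ variables with nonvanishing partial derivatives, the true diagram becomes the unique *smallest* one much earlier, after $(k^2+o(1))\log n/\log\log n$ observations (Theorem 5.2).

Section 2 fixes notation. The characterization and the algorithm are in Section 3. Section 4 treats the completion of a design, Section 5 treats random data, and Section 6 concludes.

## 2. Preliminaries

As in [5], we study one coordinate function at a time. A function $h:[0,1]^n\to[0,1]$ is *monotone* if it is continuous and, in each variable, is either everywhere nondecreasing or everywhere nonincreasing. A *(local wiring) diagram* is a set $w$ of pairs $(x_i,s)$, with $s=\pm1$, in which each variable appears at most once. The diagram $\mathrm w(h)$ lists the variables on which $h$ depends, with their signs.

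We also regard $w$ as a vector in $\{-1,0,1\}^n$, and call it *full* if it has no zero entry. Inclusions and intersections always refer to the sets of pairs. We write
$$p\le_w q\quad\text{if}\quad w_i(q_i-p_i)\ge0\ \text{ for all } i\in[n]=\{1,\dots,n\}.$$
For $B\subseteq[n]$, a vector $v\in\{\pm1\}^B$ is regarded as a diagram that is zero outside $B$. Logarithms without a subscript are natural.

**Definition 2.1.** A *design* is a finite nonempty set $P\subset[0,1]^n$. *Data* are a pair $D=(P,y)$, where $y:P\to[0,1]$ is the *output*. A diagram $w$ is *consistent* with $D$ if some monotone $h$ satisfies $h|_P=y$ and $\mathrm w(h)\subseteq w$. It is *minimal* if it is consistent and no proper subset of it is consistent.

Any diagram containing a consistent diagram is consistent. The ideal of the data is
$$\mathcal I_D=\Big\langle \prod_{p_i\ne q_i}\big(x_i-\operatorname{sgn}(q_i-p_i)\big)\ :\ p,q\in P,\ y(p)<y(q)\Big\rangle\subseteq\mathbb R[x_1,\dots,x_n].$$
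By [5, Proposition 3.5], its minimal primes are the ideals $\mathcal I_w=\langle x_i-s:(x_i,s)\in w\rangle$ with $w$ minimal. We will use the following form of [5, Theorem 2.11].

**Lemma 2.2.** *A diagram $w$ is consistent with $(P,y)$ if and only if $y(p)\le y(q)$ for all $p,q\in P$ with $p\le_w q$.*

*Proof.* Necessity is clear. Conversely, for $M$ large enough the function
$$h(x)=\max\Big\{0,\ \max_{p\in P}\Big(y(p)-M\sum_i\max\{0,w_i(p_i-x_i)\}\Big)\Big\}$$
is monotone, agrees with $y$ on $P$, and has $\mathrm w(h)\subseteq w$. ∎

Only the order of the values in each coordinate matters, so our examples use integer coordinates. The same criterion holds over any finite ordered state set [13]. The outputs constructed below take only the values $0$ and $1$, so Section 3 applies unchanged to multistate systems.

**Definition 2.3.** Let $\mu(P)$ be the largest number of minimal diagrams of $(P,y)$, over all outputs $y$. The design $P$ is *unambiguous* if $\mu(P)=1$.

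**Remark 2.4.** A design is unambiguous exactly when it can never produce a false edge. Indeed, a unique minimal diagram is contained in $\mathrm w(h)$. On the other hand, if $w\ne w'$ are both minimal, then the data could have come from a function with diagram $w$, and $w'$ has an edge outside $w$.

**Example 2.5.** Let $P=\{000,200,210,211,111\}$. Suppose that $y(111)=0$ and that $y=1$ at the other four points. Then
$$\mathcal I_D=\langle x_1-1,\ (x_1+1)(x_2+1)(x_3+1)\rangle=\langle x_1-1,x_2+1\rangle\cap\langle x_1-1,x_3+1\rangle.$$
There are two minimal diagrams, so $P$ is not unambiguous.

The next lemma turns a bound on the number of components into a geometric property of $P$.

**Lemma 2.6.** *Suppose $\mu(P)\le r$. Let $p,q\in P$, and let $w^0,\dots,w^r$ be diagrams such that $p\le_{w^j\cap w^{j'}}q$ whenever $j\ne j'$. Then there is a sequence in $P$ from $p$ to $q$ in which every step $(z,z')$ satisfies $z\le_{w^j}z'$ for some $j$.*

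*Proof.* Let $R$ be the set of points reachable from $p$ by such steps, and let $y$ be the indicator function of $R$. By Lemma 2.2, every $w^j$ is consistent with $(P,y)$. There are at most $r$ minimal diagrams, so two of the $w^j$ contain the same one, and their intersection is consistent. Hence $y(q)\ge y(p)=1$, that is, $q\in R$. ∎

## 3. Designs with a unique wiring diagram

For unsigned diagrams, uniqueness holds for every output if and only if any two points of $P$ are joined in $P$ by single-coordinate changes that leave their common coordinates alone [4, 14]. Examples 3.6 and 3.7 show that for signed diagrams this condition is neither sufficient nor necessary. We need a different kind of path.

**Definition 3.1.** Let $B\subseteq[n]$ and $v\in\{\pm1\}^B$. Two points $z,z'$ are *$v$-comparable* if $z\le_v z'$ or $z'\le_v z$. A *$(B,v)$-path* is a finite sequence of points of $P$ such that

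1. each coordinate outside $B$ is nondecreasing or nonincreasing along the sequence, and
2. consecutive points are $v$-comparable.

A *staircase* is a sequence along which every coordinate is monotone and each step changes at most one coordinate.

A staircase is a $(B,v)$-path for all $B$ and $v$. We next describe the places where a path can be blocked.

**Definition 3.2.** A *$B$-fiber* is a nonempty set consisting of all points of $P$ with given coordinates outside $B$. A fiber is *between* two fibers if each of its coordinates outside $B$ lies weakly between theirs. Two distinct fibers are *adjacent* if no third fiber is between them.

A *$B$-split* is a pair $(X,Y)$ of disjoint nonempty sets such that either $X\cup Y$ is a $B$-fiber, or $X$ and $Y$ are adjacent $B$-fibers.

Splits have the following property.

$(*)$ A sequence in $P$ from $X$ to $Y$ that is monotone in each coordinate outside $B$ stays in $X\cup Y$. In particular, one of its steps goes from $X$ to $Y$.

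**Lemma 3.3.** *Fix $B$ and $v$. Every two points of $P$ are joined by a $(B,v)$-path if and only if every $B$-split $(X,Y)$ has a $v$-comparable pair in $X\times Y$.*

*Proof.* The forward direction follows from $(*)$.

For the converse, note that each fiber is connected under $v$-comparability, since otherwise a component and its complement in the fiber would form a split with no comparable pair. Hence two points in the same fiber, or in adjacent fibers, are joined by a $(B,v)$-path.

For any other pair $p,q$, we use induction on the number of fibers between their fibers. Choose a point $z$ in a third fiber between them. This number is smaller for $p,z$ and for $z,q$, so both pairs are joined by $(B,v)$-paths. The concatenation of these paths is monotone outside $B$, because $z$ lies between $p$ and $q$ in those coordinates. ∎

**Definition 3.4.** The set of *patterns* of a $B$-split is
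$$\Sigma(X,Y)=\big\{(\operatorname{sgn}(q_i-p_i))_{i\in B}\ :\ p\in X,\ q\in Y\big\}.$$
The split is an *obstruction* if, for some $v\in\{\pm1\}^B$, either

- $|B|=2$ and $\Sigma(X,Y)\subseteq\{\pm1\}^B\setminus\{v,-v\}$, or
- $|B|\ge3$ and $\Sigma(X,Y)=\{\pm1\}^B\setminus\{v,-v\}$.

The equality in the second case is what makes obstructions easy to find.

**Theorem 3.5.** *For a design $P$, the following are equivalent.*

*(a) $P$ is unambiguous.*

*(b) For all $B\subseteq[n]$ and $v\in\{\pm1\}^B$, every two points of $P$ are joined by a $(B,v)$-path.*

*(c) $P$ has no obstruction.*

*Proof.* (a)⇒(b). Let $p,q,B,v$ be given, and define full diagrams $w,w'$ as follows. On $B$ they equal $v$ and $-v$, respectively. For $i\notin B$ both equal $\operatorname{sgn}(q_i-p_i)$, or $1$ if $p_i=q_i$. Then $p\le_{w\cap w'}q$, and the sequence given by Lemma 2.6 with $r=1$ is a $(B,v)$-path.

(b)⇒(a). It is enough to show that the intersection of two consistent diagrams $w,w'$ is consistent. Let $B$ be the set of indices that do not appear in $w\cap w'$. For $i\in B$ we can choose $v_i=\pm1$ such that $w_i\in\{0,v_i\}$ and $w'_i\in\{0,-v_i\}$.

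Suppose $p\le_{w\cap w'}q$, and take a $(B,v)$-path from $p$ to $q$. Outside $B$, each step $(z,z')$ moves weakly in the direction of $q-p$, so $z\le_{w\cap w'}z'$. Also, $z\le_v z'$ or $z\le_{-v}z'$. Hence $z\le_w z'$ or $z\le_{w'}z'$, and in both cases $y(z)\le y(z')$. Thus $y(p)\le y(q)$.

(b)⇒(c). An obstruction has no $v$-comparable pair in $X\times Y$, so this follows from Lemma 3.3.

(c)⇒(b). Suppose (b) fails, and choose a failing pair $(B,v)$ with $|B|$ as small as possible. By Lemma 3.3 there is a $B$-split $(X,Y)$ with no $v$-comparable pair in $X\times Y$. Any two points are $v$-comparable when $|B|\le1$, so $|B|\ge2$. We show that $(X,Y)$ is an obstruction.

First, no pattern has a zero entry. Suppose that $p\in X$, $q\in Y$ and $p_i=q_i$ for some $i\in B$. By minimality, there is a $(B\setminus\{i\},v|_{B\setminus\{i\}})$-path from $p$ to $q$. Coordinate $i$ is monotone along this path, and hence constant. So it is a $(B,v)$-path, and $(*)$ gives a $v$-comparable pair in $X\times Y$, a contradiction. Thus $\Sigma(X,Y)\subseteq\{\pm1\}^B\setminus\{v,-v\}$, which finishes the case $|B|=2$. From now on let $|B|\ge3$, and put
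$$W=\{\pm1\}^B\setminus\Sigma(X,Y).$$

Second, $W$ has a closure property:

$(**)$ If $u,u'\in W$ and $u'\ne-u$, then $W$ contains every $t\in\{\pm1\}^B$ that agrees with $u$ and $u'$ wherever these two agree.

Suppose instead that such a $t$ is the pattern of $(p,q)\in X\times Y$. The set $B'=\{i\in B:u_i\ne u'_i\}$ is a proper subset of $B$, so there is a $(B',u|_{B'})$-path from $p$ to $q$. By $(*)$, one of its steps goes from $X$ to $Y$. The pattern of this step has no zero entry. On $B\setminus B'$ it equals $t$, by monotonicity, and on $B'$ it equals $u$ or $-u$. This pattern is therefore $u$ or $u'$, contradicting $u,u'\in W$.

Third, $W=\{v,-v\}$. Suppose there is another element $u\in W$. The sets $I=\{i:u_i=v_i\}$ and $J=B\setminus I$ are both nonempty. Let $t\in\{\pm1\}^B$. Applying $(**)$ to $u,v$ and to $u,-v$ gives
$$(u_I,t_J)\in W\qquad\text{and}\qquad(t_I,u_J)\in W.$$
These two vectors are opposite only when $t=-u$. Thus $(**)$ shows that every $t\ne-u$ lies in $W$. Now take two different vectors that each differ from $-u$ in one entry. They lie in $W$, and they are not opposite because $|B|\ge3$. So $-u\in W$ as well. Then $\Sigma(X,Y)$ is empty, which is impossible. ∎

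**Example 3.6.** The design of Example 2.5 satisfies the unsigned condition. However, for $B=\{2,3\}$ the fibers $\{000\}$ and $\{111\}$ are adjacent, and their only pattern is $(1,1)$. They form an obstruction. After adding the point $110$, every split with $|B|\ge2$ has a pattern with a zero entry. So one more experiment makes the design unambiguous.

**Example 3.7.** Let $P=\{(1,2),(2,4),(3,1),(4,3)\}$. For both $v=(1,1)$ and $v=(1,-1)$, the graph of $v$-comparable pairs is a path on four vertices. Hence $P$ is unambiguous, although no two of its points share a coordinate.

This cannot happen for $n\ge3$ and $|P|\ge2$. If no two points share a coordinate, then the $\{1,2\}$-fibers are single points, and any two adjacent ones form an obstruction.

### 3.1. Testing a design

Conditions (b) and (c) both range over exponentially many sets $B$. The form of the obstructions reduces them to a short list.

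**Theorem 3.8.** *There is an algorithm that decides in $O(m^4n^3+m^6n^2)$ operations whether a design with $m$ points is unambiguous. If it is not, the algorithm returns an output with at least two minimal diagrams.*

*Proof.* To *test* $(p,q,B,v)$, form $w,w'$ as in the proof of (a)⇒(b), and compute the reachable set $R$ from Lemma 2.6. This graph search takes $O(m^2n)$ operations. We have $q\in R$ exactly when there is a $(B,v)$-path from $p$ to $q$. If $q\notin R$, the test fails, and the proof of Lemma 2.6 shows that the indicator function of $R$ has at least two minimal diagrams.

The algorithm runs two families of tests.

1. Test every $(p,q,B,v)$ with $|B|=2$.
2. For all $p,q,p',q'\in P$, put $B=\{i:(q_i-p_i)(q'_i-p'_i)<0\}$. Test $(p,q,B,v)$ for every $v$ obtained from $(\operatorname{sgn}(q_i-p_i))_{i\in B}$ by reversing one entry.

There are $O(m^2n^2+m^4n)$ tests. If $P$ is unambiguous, they all succeed.

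Otherwise, Theorem 3.5 gives an obstruction $(X,Y)$, with associated $B$ and $v$. By $(*)$, there is no $(B,v)$-path from $X$ to $Y$. If $|B|=2$, a test in the first family fails. If $|B|\ge3$, let $u$ be $v$ with one entry reversed. Both $u$ and $-u$ are patterns, say of $(p,q)$ and $(p',q')$. Outside $B$ we have $q-p=q'-p'$. Thus these four points produce exactly the set $B$, and the failing test $(p,q,B,v)$ belongs to the second family. ∎

An obstruction with $|B|\ge3$ satisfies $2^{|B|}-2\le|X||Y|\le m^2/4$, so $|B|\le2\log_2m$. The next example shows that this bound is sharp up to a factor of two.

**Example 3.9.** For $n\ge3$, let $C=\{\pm1\}^n\setminus\{\pm(1,\dots,1)\}$ and $P=C\cup\{0\}$, so that $m=2^n-1$. The split $(\{0\},C)$ is an obstruction with $B=[n]$.

There is no obstruction with smaller $B$. Indeed, any two points of $C$ are joined by a staircase in $C$: if they differ in two or more entries, at most one of the possible first steps leaves $C$. To join $0$ to $q\in C$ when $B\ne[n]$, consider the two points that equal $q$ outside $B$ and equal $\pm v$ on $B$. They are not opposite, so one of them is in $C$. Step from $0$ to that point, and then follow a staircase to $q$.

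**Remark 3.10.** Deciding whether given data have a unique minimal diagram is coNP-hard. Take a formula in conjunctive normal form in $x_1,\dots,x_{n-1}$. Let $P$ consist of $0$ and one point for each clause, namely its vector of signs in $\{-1,0,1\}^{n-1}$ followed by a $1$. Let $y(p)=p_n$. A diagram is consistent if and only if it contains $(x_n,1)$ or contains a literal of every clause. Hence the minimal diagram is unique if and only if the formula is unsatisfiable.

## 4. Completing a design

Now suppose that some inputs are prescribed, and that we want to add more in order to guarantee few components.

**Definition 4.1.** Let $c_r(P)$ be the least size of a design $Q\supseteq P$ with $\mu(Q)\le r$.

We always have $c_1(P)\le2^n|P|$, because a design that is closed under setting coordinates to $0$ is unambiguous. To obtain a $(B,v)$-path from $p$ to $q$ in such a design, set the coordinates in $B$ to $0$ one at a time, change all other coordinates to those of $q$ in one step, and then set the coordinates in $B$ to those of $q$ one at a time.

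The following construction is much smaller for typical designs. Boolean designs in which all pairs are joined by staircases are the isometric subgraphs of the hypercube; smallest isometric supersets in general graphs are studied in [9]. We proceed one coordinate at a time, as in the expansions of Chepoi [3]. Moving points toward a common center is the idea behind intersection-closed classes; see, for example, [11].

**Proposition 4.2.** *Let $|P|=m$. Suppose there are no $\ell$ points of $P$ and $\ell$ coordinates such that, in each of these coordinates, the $\ell$ points lie strictly on the same side of $1/2$. Then $c_1(P)\le(mn+1)^{2\ell}$.*

*Proof.* Let $F\subseteq P$ be nonempty. A value $a\in\{p_i:p\in P\}\cup\{1/2\}$ is *available* for $F$ in coordinate $i$ if $\min_{p\in F}p_i\le a\le\max_{p\in F}p_i$. In that case the set
$$F^{i,a}=\{p\in F:\ a\text{ lies weakly between }1/2\text{ and }p_i\}$$
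is nonempty. Let $G_{n+1}(F)$ consist of the empty tuple, and define
$$G_i(F)=\bigcup_{a\text{ available}}\{a\}\times G_{i+1}(F^{i,a}).$$
By downward induction on $i$, the set $G_i(F)$ is increasing in $F$ and contains $(p_i,\dots,p_n)$ for every $p\in F$. In particular, $Q=G_1(P)$ contains $P$.

We claim that any two points $(a,z)$ and $(a',z')$ of $G_i(F)$ are joined by a staircase. Let $b$ be the median of $a,a',1/2$. Then $b$ is available and $F^{i,b}\supseteq F^{i,a}\cup F^{i,a'}$, so $z,z'\in G_{i+1}(F^{i,b})$. Step from $(a,z)$ to $(b,z)$, follow a staircase to $(b,z')$, which exists by induction, and step to $(a',z')$. This proves the claim, so $Q$ is unambiguous by Theorem 3.5.

It remains to count. A point of $Q$ is built by choosing its coordinates in order, while the current set $F$ shrinks from $P$. Call a choice *exceptional* if it is not the available value nearest to $1/2$. An exceptional choice removes at least one point from $F$, and it leaves all remaining points strictly on the same side of $1/2$ in that coordinate.

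If there were $2\ell$ exceptional choices, then more than $\ell$ points would remain after the first $\ell$ of them, contrary to the hypothesis. Each point of $Q$ is determined by its exceptional choices, and each such choice is one of at most $mn$ pairs $(i,a)$. The bound follows. ∎

For a lower bound we round the design. Let $\bar p_i=1$ if $p_i>1/2$ and $\bar p_i=0$ otherwise, and write $\bar Q=\{\bar p:p\in Q\}$.

**Definition 4.3.** A set $S\subseteq\{0,1\}^N$ is *$r$-linked* if any two of its points are joined by a sequence in $S$ whose steps change at most $r$ coordinates and never change a coordinate in which the two points agree. It has *strength* $d\le N$ if its projection to any $d$ coordinates is all of $\{0,1\}^d$.

Both properties pass to the projection $S_K$ onto any set $K$ of at least $d$ coordinates.

**Lemma 4.4.** *If $\mu(Q)\le r$, then $\bar Q$ is $r$-linked.*

*Proof.* Let $p,q\in Q$, and suppose $\bar p$ and $\bar q$ differ in more than $r$ coordinates, including $b_0,\dots,b_r$. By induction on the Hamming distance, it is enough to find a third point of $\bar Q$ that agrees with them wherever they agree.

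Choose a full diagram $u$ with $p\le_u q$, and let $w^j$ be $u$ with entry $b_j$ reversed. Then $w^j\cap w^{j'}\subseteq u$ for $j\ne j'$, so Lemma 2.6 gives a sequence from $p$ to $q$. It is monotone outside $\{b_0,\dots,b_r\}$. Its rounding is therefore constant in the coordinates where $\bar p$ and $\bar q$ agree.

If the rounded sequence took only the values $\bar p$ and $\bar q$, some step $(z,z')$ would have $\bar z=\bar p$ and $\bar z'=\bar q$. This step would move every coordinate $b_j$ strictly in the direction $u_{b_j}$. Then $z\le_{w^j}z'$ would fail for all $j$, a contradiction. ∎

Next we show that a linked set of high strength shrinks sharply under a random projection. The tree in the proof is a mistake tree in the sense of Littlestone [10], and the use of random projections is in the spirit of Haussler [6].

**Lemma 4.5.** *Let $S\subseteq\{0,1\}^N$ be $r$-linked and of strength $d\ge4$, where $N\ge4rd$. Then there is a set $K$ of at least $N/(4r)$ coordinates such that*
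$$|S_K|\le2\,(3/4)^{\lfloor d/r\rfloor}\,|S|.$$

*Proof.* Let $z\in S$, and let $T$ be a set of fewer than $d$ coordinates. By the strength assumption, some other point of $S$ agrees with $z$ on $T$. Since $S$ is $r$-linked, there is then a point of $S$ that differs from $z$ in a nonempty set of at most $r$ coordinates, disjoint from $T$.

Fix $x\in S$. We use this observation to build a complete binary tree of depth $\tau=\lfloor d/r\rfloor$, labeled by points of $S$, with $x$ at the root. The left child of a node $\sigma$ has the same label as $\sigma$. The label of the right child differs from it in a nonempty set $\Delta_\sigma$ of at most $r$ coordinates, disjoint from the sets used at the ancestors of $\sigma$. This is possible because $r(\tau-1)<d$. Two leaves whose branches separate at $\sigma$ differ on $\Delta_\sigma$, so the leaves have distinct labels.

Now put each coordinate in $K$ independently with probability $1/(2r)$. Let $\phi(x)$ be the number of points of $S$ that agree with $x$ on $K$. Walk down the tree as follows. At $\sigma$, if $\Delta_\sigma\cap K=\emptyset$, choose a child by a fair coin; otherwise go left. Let $Z$ be the number of coin tosses.

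The label of the final leaf agrees with $x$ on $K$, so at most $\phi(x)$ leaves can be reached. Given $K$, the leaf that is reached has probability $2^{-Z}$. By the Cauchy–Schwarz inequality,
$$\mathbb E[2^{-Z}\mid K]=\sum_{\text{leaves }\lambda}\Pr(\lambda\mid K)^2\ge\frac1{\phi(x)}.$$
The sets $\Delta_\sigma$ along a branch are disjoint. Hence, given the walk so far, the next step uses a coin with probability at least $(1-\frac1{2r})^r\ge\frac12$. It follows that $\mathbb E[2^{-Z}]\le(3/4)^\tau$. Summing over $x$ gives
$$\mathbb E|S_K|=\sum_{x\in S}\mathbb E\frac1{\phi(x)}\le(3/4)^\tau|S|.$$
Finally, $\mathbb E|K|=N/(2r)\ge8$, so Chebyshev's inequality gives $|K|\ge N/(4r)$ with probability at least $1/2$. Conditioning on this event gives the required set. ∎

**Theorem 4.6.** *Fix $r\ge1$ and $C\ge1$. There are constants $a,b>0$ with the following property. If $P$ consists of $m$ independent uniform points of $[0,1]^n$, where $n^{1/C}\le m\le n^C$, then*
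$$n^{a\log n}\le c_r(P)\le c_1(P)\le n^{b\log n}$$
*with probability tending to $1$ as $n\to\infty$.*

*Proof.* Let $\ell=\lceil\log_2(4mn)\rceil$. The hypothesis of Proposition 4.2 fails with probability at most $(mn)^\ell2^{-\ell(\ell-1)}\le2^{-\ell}$. This gives the upper bound.

Let $d=\lfloor\frac12\log_2m\rfloor$. The probability that $\bar P$ does not have strength $d$ is at most $(2n)^d\exp(-m2^{-d})$, which tends to $0$. Suppose $\bar P$ has strength $d$, and let $Q\supseteq P$ satisfy $\mu(Q)\le r$. Then $\bar Q$ has strength $d$, and it is $r$-linked by Lemma 4.4.

Starting from $\bar Q$, we can apply Lemma 4.5 successively $\lfloor\log_{4r}(n/d)\rfloor$ times. The last projection is nonempty, so
$$|Q|\ge\Big(\tfrac12\,(4/3)^{\lfloor d/r\rfloor}\Big)^{\lfloor\log_{4r}(n/d)\rfloor}.$$
Since $d$ has order $\log n$, this gives the lower bound. ∎

**Remark 4.7.** This cost comes from choosing all experiments before seeing any output. If $h$ depends on $k$ variables and experiments are chosen one at a time, then $k(1+\lceil\log_2n\rceil)$ additional experiments suffice for uniqueness, by the standard bisection argument of [2].

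Indeed, let $w$ consist of the signed variables witnessed by two observations that differ in one coordinate and have different outputs. Every consistent diagram contains $w$, so we are done if $w$ is consistent. Otherwise there are observations $p\le_w q$ with $h(p)>h(q)$. Let $p'$ equal $q$ on the variables of $w$ and equal $p$ elsewhere. Then $h(p')\ge h(p)>h(q)$, and bisecting the set of coordinates in which $p'$ and $q$ differ produces a witness for a new variable. This can happen at most $k$ times.

## 5. Network reconstruction from random data

By Example 3.7, a random design with at least two points is almost surely not unambiguous when $n\ge3$. Still, for each *fixed* function, random sampling eventually gives $\mathcal I_D=\mathcal I_{\mathrm w(h)}$ [5, Theorem 3.6]. We now determine when this happens. Data requirements for random inputs over finite state spaces were studied by Just [8].

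Throughout this section, $h(x)=g(x_1,\dots,x_k)$, where $g$ is a fixed monotone function that depends on all of its $k\ge1$ variables. The inputs are independent and uniform in $[0,1]^n$, and $n\to\infty$. For $u\in\{\pm1\}^k$ with $u\ne\mathrm w(g)$, define
$$\beta_u=\Pr\big(p\le_u q\text{ and }g(p)>g(q)\big),$$
where $p,q$ are independent and uniform in $[0,1]^k$.

Each $\beta_u$ is positive. Indeed, the event holds for some pair of points that differ only in a variable whose sign in $u$ is wrong. By continuity, it then holds on a nonempty open set of pairs. Let $\beta$ be the smallest of the $\beta_u$, and let $\alpha$ be the number of vectors $u$ that attain it.

### 5.1. Waiting for a unique diagram

We use Suen's inequality [12] in the form given in [1, Section 8.7]. Let finitely many events $A_e$ be indexed by the vertices of a graph, such that any two disjoint subfamilies with no edge between them are independent. Put $\Pi=\prod_e(1-\Pr A_e)$. Then
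$$|\Pr(\text{no }A_e\text{ occurs})-\Pi|\le\Pi\,(\exp\eta-1),$$
where, summing over ordered pairs of adjacent vertices,
$$\eta=\sum_{e\sim e'}\big(\Pr(A_e\cap A_{e'})+\Pr A_e\Pr A_{e'}\big)\prod_{e''\sim e\text{ or }e''\sim e'}(1-\Pr A_{e''})^{-1}.$$

**Theorem 5.1.** *Let $M_n$ be the first sample size at which $\mathrm w(h)$ is the unique minimal diagram. For every real $t$,*
$$\Pr\big(2^{k-n}\beta M_n^2\le(n-k)\log2+t\big)\longrightarrow\exp(-\alpha e^{-t}).$$
*In particular, $M_n/\sqrt{n2^n}$ converges in probability to $\sqrt{(\log2)/(2^k\beta)}$.*

*Proof.* Call a full diagram $v$ *false* if it does not contain $\mathrm w(h)$, and write $\beta_v=\beta_u$, where $u$ consists of its first $k$ entries. The diagram $\mathrm w(h)$ is the unique minimal one exactly when no false full diagram is consistent. This property persists when data are added.

Let $m$ be the largest integer with $2^{k-n}\beta m^2\le(n-k)\log2+t$. The two sides of this inequality differ by $o(1)$. Let $N$ be the number of false full diagrams that are consistent with $m$ observations. We must find the limit of $\Pr(N=0)$.

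Fix $j$ and a set $V$ of $j$ false full diagrams. For an unordered pair $e$ of observations, let $A_e$ be the event that this pair violates the condition of Lemma 2.2 for some $v\in V$. Almost surely, a pair with $h(p)>h(q)$ violates it for exactly one full diagram, namely $\operatorname{sgn}(q-p)$. Hence
$$\Pr A_e=2\cdot2^{k-n}\sum_{v\in V}\beta_v.$$

Call two pairs adjacent if they share an observation. For independent uniform points $p,q,q'$ and full diagrams $v,v'$, we have $\Pr(p\le_v q,\ p\le_{v'}q')\le3^{-n}$, because each coordinate contributes a factor $1/3$ or $1/6$. Thus $\Pr(A_e\cap A_{e'})\le4j^23^{-n}$ for adjacent pairs. Since $m=O(\sqrt{n2^n})$, the products in Suen's inequality tend to $1$, and $\eta=O(m^33^{-n})$. This tends to $0$ because $2^{3/2}<3$. Therefore, uniformly in $V$,
$$\Pr(\text{every }v\in V\text{ is consistent})=(1+o(1))\prod_{v\in V}\theta_v,\qquad\theta_v=\exp(-2^{k-n}\beta_vm^2).$$

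Each $u$ has $2^{n-k}$ full extensions, so $\sum_v\theta_v\to\alpha e^{-t}$, while $\max_v\theta_v\to0$. Hence the $j$th factorial moment of $N$ tends to $(\alpha e^{-t})^j$. It follows that $N$ is asymptotically Poisson with mean $\alpha e^{-t}$. ∎

Even for $h(x)=x_1$, where $\beta=1/2$, one needs about $\sqrt{n2^n\log2}$ observations.

### 5.2. Selecting the smallest diagram

With fewer observations, one has to choose among several minimal diagrams. The simplest rule is to take one with the fewest elements.

**Theorem 5.2.** *Suppose that $g$ is continuously differentiable and that none of its partial derivatives vanishes anywhere on $[0,1]^k$. Fix $0<\epsilon<1$, and put*
$$m^*=k^2\,\frac{\log n}{\log\log n}.$$
*With $m$ observations, the following statements hold with probability tending to $1$.*

*(a) If $m\ge(1+\epsilon)m^*$, then $\mathrm w(h)$ is the only consistent diagram with at most $k$ elements.*

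*(b) If $m\le(1-\epsilon)m^*$, then some consistent diagram with $k$ elements contains none of $x_1,\dots,x_k$.*

*Proof.* Adding data only removes consistent diagrams, so we may assume $m=(1\pm\epsilon)m^*+O(1)$. Put $L=\lceil m^{1/k}\rceil$. Then
$$L^k=O(m),\qquad e^{O(m)}=n^{o(1)},\qquad L^m=n^{(1\pm\epsilon)k+o(1)}.$$

(a) A diagram $u$ on all of $x_1,\dots,x_k$ with a wrong sign is consistent with probability at most $(1-\beta_u)^{\lfloor m/2\rfloor}$, which tends to $0$. Every other competitor is contained in a diagram $w$ with exactly $k$ elements that omits some $x_j$ with $j\le k$. There are at most $(2n)^k$ such diagrams. Fix one of them.

Map each observation $p$ to a point of $[0,1]^{k+1}$. Its coordinates are $p_i$ for $(x_i,1)\in w$, then $1-p_i$ for $(x_i,-1)\in w$, and finally $1-h(p)$. These points are independent. Their density is at most $\kappa=1/\min|\partial g/\partial x_j|$, as we see by conditioning on all inputs except $x_j$. If $w$ is consistent, none of these points exceeds another in every coordinate.

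Divide the cube into $L^{k+1}$ equal cells, indexed by $[L]^{k+1}$. Let $E$ be the set of cells that are coordinatewise at most some occupied cell. If $w$ is consistent, every occupied cell $c$ satisfies $c\in E$ and $c+(1,\dots,1)\notin E$. For a given $E$ there are at most $(k+1)L^k$ such cells, since each diagonal line contains at most one.

There are at most $4^{L^k}$ possible sets $E$, because each of the $L^{k-1}$ parallel planar slices of $E$ is determined by a lattice path of length $2L$. Hence $w$ is consistent with probability at most
$$4^{L^k}\big(\kappa(k+1)/L\big)^m=n^{-(1+\epsilon)k+o(1)}.$$
A union bound proves (a).

(b) List the observations in order of increasing output. Round each irrelevant variable to $L$ equal levels. Each such variable then gives an independent uniform column in $[L]^m$.

Fix $m$ distinct elements of $[L]^k$. Call a $k$-tuple of columns *good* if its rows are these elements, listed in nondecreasing order of coordinate sum. In a good tuple, each later row exceeds each earlier row in some coordinate. So these $k$ variables, all with sign $1$, form a consistent diagram.

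There are at most $kL$ coordinate sums, so there are at least $m!/(kL)^m$ admissible listings. Thus a tuple is good with probability
$$\rho\ge\frac{m!}{(kL)^mL^{km}}=e^{-O(m)}L^{-m}.$$
The row sums of a good tuple are prescribed. So, given any $k-1$ of its columns, a tuple is good with probability at most $L^{-m}$.

Take $k$ disjoint groups of $J=\lceil L^{m/k}\rceil$ columns, and let $U$ count the good tuples with one column from each group. Of any two distinct tuples, the second has a column that is not in the first. Hence $\mathbb E[U^2]\le\mathbb E[U](1+J^kL^{-m})$, and
$$\Pr(U>0)\ge\frac{(\mathbb EU)^2}{\mathbb E[U^2]}\ge\frac{J^k\rho}{1+J^kL^{-m}}\ge\tfrac12\rho L^m\ge n^{-o(1)}.$$
Since $J=n^{1-\epsilon+o(1)}$, this trial can be repeated on $n^{\epsilon-o(1)}$ disjoint sets of columns. With probability tending to $1$, one of the trials succeeds. ∎

**Remark 5.3.** This rate is impossible for discretized data. If outputs are rounded to $b$ levels, then for given inputs there are at most $b^m$ possible outputs. A method that identifies a uniformly random set of $k$ relevant variables with probability $1/2$ therefore needs $b^m\ge\frac12\binom nk$. For fixed $b$, this is more data by a factor of order $\log\log n$.

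## 6. Conclusions

We determined which continuous or multistate designs guarantee a unique minimal signed wiring diagram. The property can be checked in polynomial time before any experiment is run, and a failed check produces an ambiguous output. The guarantee is expensive to add to random inputs: the cost is $n^{\Theta(\log n)}$ even when a fixed number of components is allowed. For a function of few variables, choosing experiments sequentially or selecting the smallest diagram needs far less data.

Two questions remain open. We do not know whether $\mu(P)\le r$ can be decided in polynomial time for fixed $r\ge2$. We also do not know whether every design, rather than a typical one, has an unambiguous completion of quasi-polynomial size.
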